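# A phase-space analysis of the randomized perceptron algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove lower bounds on the distance between Gibbs learning and the randomized perceptron algorithm of Berg and Engel, for $\gamma N$ random binary patterns of fixed bias classified by a teacher. For every load $\gamma$ and every fixed noise amplitude $s$ the two differ macroscopically as $N\to\infty$. For $s>0$ the algorithm opens a pseudogap: a fraction $O(\varepsilon^2\ln^3(1/\varepsilon))$ of the examples has stability below $\varepsilon$, against at least order $\varepsilon$ for a Gibbs student. For $\gamma<1$ we determine how much noise removes the discrepancy. If the version space has relative volume $2^{-N\alpha}$, the threshold lies at $\ln s=2^{N(\alpha+o(1))}$, and beyond it the running time is doubly exponential. For unbiased patterns and fixed $s$, the teacher-student overlap exceeds its Gibbs value by a factor which diverges as $\gamma\to0$.

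## I. Introduction

The statistical mechanics of learning describes a student drawn uniformly from the version space, the cell of couplings which reproduce all examples [1,2]. For the perceptron the learning curve of this Gibbs student is known rigorously [3]. Producing such a student is a separate problem, because the cell is exponentially small, and special methods such as billiards have been designed for it [4]. Whether ordinary training algorithms come close to Gibbs sampling has also been studied numerically for deep networks [5].

In their study of biased patterns, Berg and Engel [6] proposed a very economical method. They run the perceptron algorithm and add a Gaussian vector to every Hebbian correction. Their simulations agreed with the Gibbs learning curves and depended little on the noise amplitude. To our knowledge the distribution produced by this algorithm has not been analysed.

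In the present paper we ask how closely it can approach Gibbs learning if the noise amplitude is chosen freely. No fixed amplitude suffices at any load. For $\gamma<1$ the amplitude has to be doubly exponential in $N$, and the threshold is set by the crowding index $\alpha$ of the teacher's cell, the quantity whose spectrum is calculated in [6].

The analysis compares the disturbance caused by the noise with what the Hebbian terms can repair. The bound on the length of a run follows Novikoff [7]. Pseudogaps enforced by stability are familiar from glassy systems [8], and diffusion driven by a system's own rearrangements from the model of Hébraud and Lequeux [9]. Here the pseudogap is obtained rigorously by counting the possible last corrections of a run.

## II. The algorithm and the results

We consider $p=\lfloor\gamma N\rfloor$ patterns $\xi^\mu\in\{\pm1\}^N$ with independent components of mean $m$, where $|m|<1$. The teacher $B$ is independent of the patterns. We assume that $|B|^2=N$, that $\max_i|B_i|=o(\sqrt N)$, and that $mN^{-1/2}\sum_iB_i$ has a finite limit. The fields $h_\mu=B\cdot\xi^\mu/\sqrt N$ are then asymptotically Gaussian with variance $1-m^2$. The outputs $\sigma^\mu=\operatorname{sgn}h_\mu$, with $\operatorname{sgn}0=1$, have a limiting bias $m'\in(-1,1)$.

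In terms of the unit vectors $a_\mu=\sigma^\mu\xi^\mu/\sqrt N$, the version space and its crowding index are given by
$$K=\{J:\ a_\mu\cdot J>0\ \ \forall\mu\},\qquad P(K)=2^{-N\alpha}.$$
Here $P$ is the standard Gaussian measure, which for a cone equals its share of the sphere. We write $\hat J=J/|J|$ and call $\Delta_\mu=\sqrt N\,a_\mu\cdot\hat J$ the stability of example $\mu$. A Gibbs student is uniform on the unit vectors in $K$, and $\langle\cdot\rangle$ denotes the average over it.

The algorithm starts from $J_0=0$ and presents the examples cyclically. Whenever the current example has $a_\mu\cdot J\le0$ it performs an update
$$J_t=J_{t-1}+a_\mu+\frac{s}{\sqrt N}\,g_t,\tag{1}$$
with independent standard Gaussian vectors $g_t$. Time counts updates, and the run ends at the first time $T$ with $J_T\in K$. Read per component, the amplitudes quoted in [6] correspond to $s=2.4$, with tests for $1\le s\le5$.

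For given examples we measure the error of the algorithm by the Wasserstein distance
$$W=\sup_f\big|E f(\hat J_T)-\langle f\rangle\big|,$$
where $f$ runs over the 1-Lipschitz functions on the unit sphere. One such function is the overlap $Q=\hat B\cdot\hat J$.

We write "w.h.p." for "with probability tending to one as $N\to\infty$", and $x_\pm=\max(\pm x,0)$. The positive constants $c,C$ may change from line to line. Unless indicated otherwise they depend only on $\gamma,m,m'$.

**Theorem 1 (fixed noise).** *Let $\gamma>0$.*

*(a) For fixed $0<\varepsilon\le c$, a Gibbs student has w.h.p. at least $c\varepsilon N$ stabilities $\Delta_\mu\le\varepsilon$.*

*(b) Fix $s,\varepsilon>0$ with $y=(s+1/s)\varepsilon\le1/2$. Then $J_T$ has w.h.p. at most $Cy^2\ln^3(1/y)\,N$ stabilities $\Delta_\mu\le\varepsilon$.*

*(c) For every fixed $s\ge0$, w.h.p. $W\ge c\,(2+s)^{-3}\ln^{-9/2}(2+s)$.*

**Theorem 2 (noise threshold).** *Fix $\varepsilon>0$. The following holds w.h.p. over the examples.*

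*(a) If $\gamma<1$, then $W\ge c$ for all $s\ge0$ with $\ln(2+s)\le2^{N(\alpha-\varepsilon)}$.*

*(b) For any $\gamma>0$, $W=o(1)$ uniformly over all $s$ with $\ln s\ge2^{N(\alpha+\varepsilon)}$. For such $s$, w.h.p. $\ln T\ge2^{N(\alpha-\varepsilon)}$.*

**Theorem 3 (generalisation).** *Let $m=0$, and fix $\gamma\le1/4$ and $s$ with $\gamma s^2\le1$. Then w.h.p. a Gibbs student has $Q\le2\gamma+o(1)$, whereas $J_T$ has $Q\ge c\sqrt{\gamma/(1+s^2)}$ with an absolute constant $c$.*

## III. Geometry of the cell and length of a run

Let $e=(1,\dots,1)/\sqrt N$ and split $a_\mu=m\sigma^\mu e+y_\mu$. Let $A$ and $Y$ be the matrices with rows $a_\mu$ and $y_\mu$. Let $I$ be the set of odd $\mu<p$ with $\sigma^\mu\ne\sigma^{\mu+1}$. For $\mu\in I$ the bias cancels in
$$b_\mu=a_\mu+a_{\mu+1}=y_\mu+y_{\mu+1}.$$

**Lemma 1.** *There are constants $\theta_0,\kappa>0$ such that w.h.p. the examples have the following properties.*

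*(i) $Y$ and the strictly lower triangular part of $YY^T$ have operator norm at most $C$. Also $\max_\mu|y_\mu\cdot e|=o(1)$, $|I|\ge cN$, and $|b_\mu|\ge c$ for $\mu\in I$.*

*(ii) For every set $S$ of at most $\theta_0N$ examples there is a vector $v_S$ with $|v_S|\le C\sqrt{|S|}$, $a_\mu\cdot v_S=1$ on $S$ and $|a_\mu\cdot v_S|\le1/4$ off $S$.*

*(iii) Some unit vector $u$ has $a_\mu\cdot u\ge\kappa/\sqrt N$ for all $\mu$.*

*(iv) If $\gamma<1$, then $|A^T\lambda|\ge c|\lambda|$ for all $\lambda\in\mathbb R^p$.*

*Proof.* (i) Up to the signs of its rows, $\sqrt NY$ has independent, centred, bounded entries. By [10, Theorem 4.6.1] and a union bound, the Gram matrix of every block of $k$ consecutive rows of $Y$ is within $C\sqrt{(k+\ln N)/N}$ of $1-m^2$ times the identity. This bounds $\|Y\|$. Decompose the lower triangle dyadically. The part at scale $k=2^j$ consists of off-diagonal corners of disjoint blocks of size at most $k$, so it obeys the same bound. The sum over $j$ is $O(1)$. The other assertions follow from Hoeffding's inequality.

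(ii) This is a dual certificate in the sense of Candès and Tao [11]. Project the patterns onto the coordinates $(\xi_{2i-1}-\xi_{2i})/\sqrt2$, which are independent and centred. After a constant rescaling, the projected $A^T$ has restricted isometry constant at most $1/5$ at order $2\theta_0N$, for small $\theta_0$ [12, Theorem 9.2]. The signs $\sigma^\mu$ do not affect this. The robust null space property [12, Theorem 6.13] gives
$$\|\lambda_S\|_1\le\tfrac14\|\lambda_{S^c}\|_1+C\sqrt{|S|}\,|A^T\lambda|\qquad\text{for all }\lambda .$$
By the Hahn–Banach theorem, $\mathbf 1_S=w+Av_S$, where $w$ vanishes on $S$, $\|w\|_\infty\le1/4$ and $|v_S|\le C\sqrt{|S|}$.

(iii) For a small constant $\rho$ the set $S=\{\mu:|h_\mu|\le\rho\}$ has at most $\theta_0N$ elements. The vector $B+\rho v_S$ has norm at most $C\sqrt N$, and its product with every $a_\mu$ is at least $3\rho/4$.

(iv) By [13], an $N\times p$ matrix with independent entries of a fixed non-constant law and $p/N\le\gamma<1$ has w.h.p. least singular value at least $c\sqrt N$. No centring is required. ∎

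Until the end of Section V the examples are fixed and have these properties.

Consider the positively homogeneous function
$$F(J)=N^{-1/2}\sum_{\mu\in I}(b_\mu\cdot J)_- .\tag{2}$$
It vanishes on $K$, is $C$-Lipschitz, and has Gaussian mean at least $2c_0\sqrt N$ for a constant $c_0>0$. By Gaussian concentration $P(K)$ is exponentially small.

For a bound in the other direction, Šidák's inequality [14] says that the Gaussian measure of an intersection of symmetric slabs is at least the product of their measures. Translating a symmetric set by $v$ costs at most a factor $e^{-|v|^2/2}$. With $g$ a standard Gaussian variable, this gives
$$P\{J:|a_\mu\cdot(J-v)|<r\ \ \forall\mu\}\ge e^{-|v|^2/2}\,\Pr(|g|<r)^p.\tag{3}$$
Take $r=1$ and $v=\sqrt Nu/\kappa$. For some constant $c_1>0$ we then have
$$e^{-CN}\le P(K)\le e^{-2c_1N}.\tag{4}$$

We turn to the run. Write $J_t=H_t+Z_t$, where $H_t=A^Tn_t$ and the vector $n_t$ counts the updates made on each example. The noise is $Z_t=sX_t/\sqrt N$ for a standard Brownian motion $X$ in $\mathbb R^N$. Put $G_t=X_t/\sqrt t$ and $\omega_t=s\sqrt{t/N}$, so that $Z_t=\omega_tG_t$.

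For a 1-Lipschitz function $f$, fixed $\eta>0$, any $t_*>0$ and large $N$,
$$\Pr\Big(\sup_{t_*\le t\le2t_*}|f(G_t)-Ef(G_1)|>\eta\sqrt N\Big)\le e^{-c(\eta)N}.\tag{5}$$
To see this, cut the interval into $O(\eta^{-2})$ pieces. Apply Gaussian concentration at their ends and the maximal inequality for $X$ inside them.

Let $D_t\ge0$ be the sum of the violations $-a_\mu\cdot J$ which triggered the first $t$ updates. Expanding the square of (1) gives, for $t\le T$,
$$|J_t|^2=|Z_t|^2+t-2D_t+2M_t,\qquad M_t=\sum_{k\le\min(t,T)}H_k\cdot(Z_k-Z_{k-1}).\tag{6}$$
Since $H_k$ is determined before $g_k$ is drawn, $M_t$ is a martingale.

**Lemma 2.** *The following holds uniformly in $s$.*

*(i) On any prescribed range $1\le t_a\le t\le t_b$ with $t_b/t_a\le N^5$, w.h.p. and uniformly in $t$,*
$$|Z_t|^2=(1+o(1))s^2t,\qquad M_t=o\big((1+s^2)t\big),$$
*and hence $|J_t|^2\le2(1+s^2)t$ as long as $t\le T$.*

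*(ii) $ET\le(1+s^2)N/\kappa^2$, and w.h.p. $T\le t_0:=\lceil4(1+s^2)N/\kappa^2\rceil$.*

*Proof.* For $\tau=\min(t,T)$, optional stopping gives
$$(\kappa E\tau)^2/N\le(E\,u\cdot J_\tau)^2\le E|J_\tau|^2\le(1+s^2)E\tau .$$
This bounds $ET$. It also gives $E|H_\tau|^2\le4(1+s^2)t$, so $EM_t^2\le4(1+s^2)^2t^2/N$. Applying Doob's inequality and (5) on $O(\ln N)$ dyadic intervals proves (i).

If $T\ge t_0$, then w.h.p.
$$u\cdot J_{t_0}\ge\kappa t_0/\sqrt N-o(s\sqrt{t_0})\ge(2-o(1))\sqrt{(1+s^2)t_0},$$
which contradicts (i). ∎

## IV. Calculation of the number of small stabilities

### The Gibbs student

Let $R$ be the set of all examples if $m=0$, and either of the two sets $\{\mu:\sigma^\mu=\pm1\}$ if $m\ne0$. We prove Theorem 1(a) in the stronger form that $R$ alone contains $c\varepsilon N$ small stabilities.

For $\beta\in\mathbb R^p$ put $V(\beta)=P\{a_\mu\cdot J>\beta_\mu\ \forall\mu\}$. By Prékopa's theorem $\ln V$ is concave.

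Choose a constant $r$ with $\Pr(|g|<r)^p\ge e^{-c_1N/2}$. Let $S$ be any set of $\lfloor\theta N\rfloor$ examples, and put $v=4rv_S+v'$. If $m=0$ we take $v'=0$. Otherwise $v'$ is the bounded multiple of $e$ with $a_\mu\cdot v'=-5r/2+o(1)$ on $R$ and $5r/2+o(1)$ off $R$.

Then $a_\mu\cdot v>r$ on $S$ and off $R$, while $a_\mu\cdot v>-4r$ on $R\setminus S$. For a small constant $\theta$ we have $|v|^2\le c_1N$, so (3) and (4) give
$$V(-5r\mathbf 1_{R\setminus S})\ge e^{-c_1N}\ge e^{c_1N}V(0).$$
Concavity along this line implies
$$V(\varepsilon\mathbf 1_{R\setminus S})\le e^{-c_1\varepsilon N/(5r)}\,V(0).\tag{7}$$

Now draw $J$ from $P$ conditioned on $K$, and draw $S$ uniformly and independently. Suppose at most $j=c_2\varepsilon N\le\theta N/2$ examples in $R$ have $a_\mu\cdot J\le\varepsilon$. They then all lie in $S$ with probability at least $(\theta/3\gamma)^j$. By (7), the probability of such a $J$ is at most
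$$(3\gamma/\theta)^{c_2\varepsilon N}e^{-c_1\varepsilon N/(5r)},$$
which tends to zero for small $c_2$. Since $K$ is a cone, $\hat J$ is a Gibbs student and $|J|/\sqrt N\to1$. Replacing $\varepsilon$ by $\varepsilon/2$ proves the assertion. ∎

### The algorithm

The idea behind Theorem 1(b) is the following. The last $\eta N$ updates shake every field by an amount of order $\sqrt\eta$. With a positive density of small stabilities, of order $\sqrt\eta N$ examples would be at risk. The Hebbian terms of these updates, however, can be chosen in only $\exp(C\eta\ln(1/\eta)N)$ ways.

Fix a small $\eta>0$ and put $\Lambda=\ln(1/\eta)$. Consider all triples consisting of a time $0\le t\le t_0$, a length $1\le w\le\eta N$, and a vector $n$ of non-negative integers with sum $w$. For large $N$ there are at most $e^{C\eta\Lambda N}$ triples. For each of them define
$$J^*=J_{\min(t,T)}+A^Tn+Z_{t+w}-Z_t,\qquad x=AJ^*/\omega_w .$$

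Condition on the noise up to time $t$ and on $e\cdot(Z_{t+w}-Z_t)$. Each $x_\mu$ is then Gaussian with variance $1-m^2+o(1)$. Since $A$ and $Y$ agree on $e^\perp$, the vector $x$ is a $C$-Lipschitz function of a standard Gaussian vector. The same holds for
$$\Phi_0=|x_-|,\qquad\Phi_1=\big|(2\Lambda^{-1/2}\mathbf 1-x)_+\big| .$$
By concentration and a union bound, w.h.p. all triples satisfy
$$\big|\Phi_i-(E\Phi_i^2)^{1/2}\big|\le C\sqrt{\eta\Lambda N},\qquad i=0,1,\tag{8}$$
where the expectations are conditional.

We next compare the two expectations. The function $\varphi(z)=E(g-z)_+^2$ satisfies $-\varphi'(z)/\varphi(z)\le C(1+z_+)$, and $\varphi(z)\le e^{-z^2/2}$ for $z\ge0$. Let $0\le\zeta\le C\Lambda^{-1/2}$. Treating the cases $z-\zeta\le\sqrt{2\Lambda}$ and $z-\zeta>\sqrt{2\Lambda}$ separately gives
$$\varphi(z-\zeta)\le C\varphi(z)+\eta .$$
Summing over the examples, we obtain
$$E\Phi_1^2\le C\,E\Phi_0^2+\eta p.\tag{9}$$

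Now take the triple realised by the run: $w=\min(T,\lfloor\eta N\rfloor)$, $t=T-w$ and $n=n_T-n_t$. Then $J^*=J_T\in K$, so $\Phi_0=0$. Equations (8) and (9) give $\Phi_1^2\le C\eta\Lambda N$. Hence at most $C\eta\Lambda^2N$ examples have $x_\mu\le\Lambda^{-1/2}$. By Lemma 2 all the others have
$$\Delta_\mu>\frac{s\sqrt w}{\sqrt\Lambda\,|J_T|}\ge\frac{s\sqrt{w/T}}{\sqrt{2\Lambda(1+s^2)}}\ge\frac{c}{s+1/s}\sqrt{\frac\eta\Lambda}.$$
The choice $\eta=Cy^2\ln(1/y)$ proves Theorem 1(b) for small $y$. For the remaining $y\le1/2$ the bound is trivial once $C$ is large. ∎

### The distance between the two

Let $s>0$, $\bar s=s+1/s$ and $\varepsilon=c_3\bar s^{-2}\ln^{-3}\bar s$, with $c_3$ small. W.h.p. a Gibbs student $\hat J$ has at least $c\varepsilon N$ stabilities $\Delta_\mu\le\varepsilon$ in each admissible set $R$. By Theorem 1(b), the output $\hat J'$ of the algorithm has w.h.p. at most half that many stabilities $\Delta'_\mu\le2\varepsilon$. For any two such vectors,
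$$\Delta'_\mu-\Delta_\mu=\sqrt N\,y_\mu\cdot(\hat J'-\hat J)+\sqrt N\,m\sigma^\mu\,e\cdot(\hat J'-\hat J).$$
Choose $R$ so that the last term is non-positive on it. The first term is then at least $\varepsilon$ for at least $c\varepsilon N/2$ examples. Since $\|Y\|\le C$, we get $|\hat J'-\hat J|\ge c\varepsilon^{3/2}$, and therefore
$$W\ge c\,\bar s^{-3}\ln^{-9/2}\bar s.\tag{10}$$
All estimates leading to (10) are uniform for $s$ in a compact subset of $(0,\infty)$.

It remains to treat small noise, so let $s\le1$. We first show that $|H_T|\ge c\sqrt T$. If $T\le\theta_0N$, this follows from $v_S\cdot H_T=T$, where $S$ is the support of $n_T$. Otherwise it follows from $u\cdot H_T\ge\kappa T/\sqrt N$.

By Lemma 2, $\hat J_T$ is therefore w.h.p. within $Cs$ of $\hat H_T$. Since $T\le t_0\le CN$, there are only $e^{CN}$ possibilities for $\hat H_T$. By (4), caps of a sufficiently small constant radius $r_0$ around all these points have vanishing Gibbs measure. Hence $W\ge r_0/3$ for all $s$ up to a constant $s_0>0$. Together with (10) this proves Theorem 1(c). ∎

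The cyclic order has not been used so far. Theorem 1 holds for every rule which selects a misclassified example without knowledge of the future noise.

## V. Large noise

### Blind search

For $t\le s^2/N^3$ the Hebbian part is negligible, since $|H_t|/\omega_t\le t/\omega_t\le1/N$. The direction of a random walk is renewed only when $t$ grows by a constant factor. This is the origin of the second exponential in Theorem 2.

We write $\delta_N$ for quantities which are eventually smaller than $e^{-LN}$ for every $L$. Put $v=2u/\kappa$. A point within $2N^{-1/2}$ of $K$ is moved into $K$ by adding $v$. Splitting the Gaussian density ratio according to whether $|u\cdot J|\le N^{2/3}$ gives
$$P(\mathcal E\pm v)\le e^{o(N)}P(\mathcal E)+\delta_N\tag{11}$$
uniformly over measurable sets $\mathcal E$.

**Lemma 3.** *Let $\mathcal E\subset K$ be a cone. Let $\mathcal E^+$ consist of the points of $K$ whose direction is within $N^{-1/5}$ of a direction in $\mathcal E$. For $1\le t_*\le s^2/N^3$,*
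$$\Pr(T\le t_*,\ J_T\in\mathcal E)\le(1+\ln t_*)\big(e^{o(N)}P(\mathcal E^+)+\delta_N\big).$$

*Proof.* At most $CN^3(1+\ln t_*)$ of the times $\tau_k=(1+N^{-3})^k$, $k\ge0$, are at most $t_*$. For each of them, except with probability $\delta_N$, we have $|G_{\tau_k}|\ge N^{1/4}$ and $|X_t-X_{\tau_k}|\le\sqrt{\tau_k/N}$ on $[\tau_k,\tau_{k+1}]$.

If $T$ lies in this interval, then $J_T/\omega_{\tau_k}$ is within $2N^{-1/2}$ of $G_{\tau_k}$. So $G_{\tau_k}+v$ lies in $K$, and its direction is within $O(N^{-1/4})$ of $\hat J_T$. If $J_T\in\mathcal E$, it follows that $G_{\tau_k}\in\mathcal E^+-v$. Now apply (11) and sum over $k$. ∎

*Proof of Theorem 2(b).* Lemma 3 with $\mathcal E=K$ and $\ln t_*=2^{N(\alpha-\varepsilon)}$ gives the lower bound on $T$.

For an upper bound on $T$, fix $0<\varepsilon'<\varepsilon$. Put $k_*=\lceil2^{N(\alpha+\varepsilon')}\rceil$ and $t_*=N^{4k_*}$, which is less than $s^2/N^3$ for large $N$. The normalised increments $G'_k$ of $X$ over the intervals $[N^{4k-4},N^{4k}]$, $1\le k\le k_*$, are independent standard Gaussian vectors.

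If the run reaches time $N^{4k}$, then except with probability $\delta_N$ a positive multiple of the coupling vector at that time is within $O(1/N)$ of $G'_k$. The run therefore ends by that time if $G'_k\in K+v$. By (4) and (11) this event has probability at least $2^{-N\alpha-o(N)}$. Hence $T\le t_*$ w.h.p.

Let $f$ be 1-Lipschitz, fix $\eta>0$, and put $\mathcal E=\{J\in K:|f(\hat J)-\langle f\rangle|>\eta\}$. A Gaussian measure conditioned on a convex set retains Gaussian concentration [15]. We apply this to $|J|$ and to the centred Lipschitz function $|J|(f(\hat J)-\langle f\rangle)$, and obtain
$$P(\mathcal E^+)\le e^{-c(\eta)N}P(K).$$
For $\varepsilon'<c(\eta)$, Lemma 3 shows that $\Pr(J_T\in\mathcal E)\to0$, uniformly in $f$ and $s$. Thus $W\le\eta+o(1)$ for every $\eta>0$. ∎

### Learning driven by the Hebbian term

*Proof of Theorem 2(a).* Let $\gamma<1$. Section IV gives a uniform bound for $0\le s\le s_1$, for any constant $s_1$. So assume $s\ge s_1$. We shall choose constants $\eta$, $L$, $\delta$ and $s_1$ in this order, and put $t_1=\delta s^2N$.

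We show that the run makes many updates on badly misclassified examples. By (6) these shorten $J$, but they act only within the span of the patterns.

*Step 1: the run lasts beyond $2t_1$.* By Lemma 3 and the assumption on $s$, w.h.p. $T>s^2/N^3$. On the range $\max(1,s^2/N^3)\le t\le2t_1$, equation (5) gives w.h.p.
$$F(Z_t)\ge c_0s\sqrt t,\qquad|e\cdot Z_t|\le\eta s\sqrt t,\qquad\big|(YZ_t+L\omega_t\mathbf 1)_-\big|\le\eta s\sqrt t,$$
provided $L=L(\eta)$ is large.

For $t\le T$ we have $H_t=m(\sigma\cdot n_t)e+Y^Tn_t$. By Lemma 1(i) and (iv), both $|n_t|$ and $|m\,\sigma\cdot n_t|$ are at most $C|H_t|$. Since the entries of $n_t$ are non-negative with sum $t$,
$$-Z_t\cdot H_t\le L\omega_tt+C\eta s\sqrt t\,|H_t|.$$
Equation (6) gives $|H_t|^2\le t+2M_t-2Z_t\cdot H_t$. Hence $z=|H_t|/(s\sqrt t)$ satisfies
$$z^2\le s^{-2}+o(1)+2L\sqrt{2\delta}+C\eta z .$$
For small $\delta$ and large $s_1$ this forces $z\le C\eta$, with $C$ independent of the four constants being chosen. For small $\eta$ we conclude that
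$$|H_t|\le C\eta s\sqrt t,\qquad F(J_t)\ge\tfrac12c_0s\sqrt t\tag{12}$$
for all $t\le T$ in the range. As $F(J_T)=0$, it follows that $T>2t_1$.

*Step 2: the violations are large.* Consider a sweep through the examples which starts from $J_t$ with $t\ge t_1$ and ends by time $2t_1$. Let $J^{(\mu)}$ be the coupling vector when example $\mu$ is presented. During the sweep $D$ increases by
$$\sum_\mu(a_\mu\cdot J^{(\mu)})_-\ \ge\ \sqrt NF(J_t)-\sum_\mu\big|y_\mu\cdot(J^{(\mu)}-J_t)\big|-\sum_{\mu\in I}\big|e\cdot(J^{(\mu+1)}-J^{(\mu)})\big|.\tag{13}$$
Here we added the fields of examples $\mu$ and $\mu+1$ for each $\mu\in I$. By (12) the first term is at least $\frac12c_0\sqrt\delta s^2N$. We bound the Hebbian and the noise contributions to the two sums separately.

The Hebbian terms contribute at most $p$ to the last sum. Their part of $J^{(\mu)}-J_t$ has the form
$$\sum_{\nu<\mu}\chi_\nu y_\nu+q_\mu e,\qquad\chi\in\{0,1\}^p,$$
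where $|q_\mu|\le C\eta s\sqrt{t_1}+C\sqrt N$ by (12) and $\|Y\|\le C$. The two norm bounds of Lemma 1(i) show that they contribute at most $CN+C\eta\sqrt\delta s^2N$ to the first sum.

For the noise, let $\Omega(v)$ be the maximum of $|v\cdot(Z_{t'}-Z_{t''})|$ over $t',t''\le2t_1$ with $|t'-t''|\le p$. Covering this time range by $O(s^2)$ overlapping intervals of length $2p$ gives $E\,\Omega(v)\le C|v|s\sqrt{\ln s}$. By Markov's inequality, with probability at least $0.9$,
$$\sum_\mu\Omega(y_\mu)+p\,\Omega(e)\le Cs\sqrt{\ln s}\,N.$$
This bounds the noise contribution for all these sweeps at once.

For small $\eta$ and large $s_1$, the right side of (13) is therefore at least $\frac14c_0\sqrt\delta s^2N$. A sweep has at most $p$ updates, so there are at least $t_1/(2p)$ such sweeps. With probability at least $0.9-o(1)$ we obtain
$$D_T\ge c\,s^4N.$$

*Step 3: an observable which detects this.* W.h.p. $2t_1<T\le t_0\le Cs^2N$. Equation (6) and Lemma 2 then give, on the event of Step 2,
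$$|J_T|^2\le(1-c_4)s^2T$$
for a constant $c_4\in(0,1)$, if $s_1$ is large enough.

Let $\Pi^\perp$ project onto the orthogonal complement of the patterns, which has dimension $N-p$. By (5),
$$|\Pi^\perp J_T|^2=|\Pi^\perp Z_T|^2=(1-\gamma+o(1))s^2T.$$
Hence, with probability at least $0.9-o(1)$,
$$|\Pi^\perp\hat J_T|^2\ge\frac{1-\gamma}{1-c_4}-o(1).$$

Membership in $K$ depends only on the direction of the component of $J$ within the span of the patterns. Conditioning a Gaussian vector on $K$ therefore leaves the joint law of the lengths of its two components unchanged. So a Gibbs student has $|\Pi^\perp\hat J|^2\to1-\gamma$. The function $f=\big||\Pi^\perp\hat J|-\sqrt{1-\gamma}\big|$ now gives $W\ge c$. ∎

## VI. Generalisation at small load

*Proof of Theorem 3.* For $m=0$ the least singular value of $A$ tends to $1-\sqrt\gamma\ge1/2$ [16], and $|AB|^2=(1+o(1))p$. Let $\Pi$ project onto the span of the patterns. Then $|\Pi\hat B|\le2\sqrt\gamma+o(1)$. A Gibbs student has $|\Pi\hat J|\to\sqrt\gamma$, and its other component is isotropic in the complement. Therefore its overlap is at most $2\gamma+o(1)$.

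The projection $\Pi J_t$ performs the algorithm in dimension $p$ with amplitude $s\sqrt\gamma$. The direction of $A^T(AA^T)^{-1}\mathbf 1$ has product at least $1/(3\sqrt p)$ with every $a_\mu$. The proof of Lemma 2 uses only such a margin, so it gives w.h.p.
$$T\le Cp,\qquad|J_T|^2\le C(1+s^2)p,$$
with an absolute constant $C$. Let $U$ be the set of examples which triggered an update, and let $c_5$ be a small absolute constant.

Suppose first that $|U|\ge c_5p$. The smallest $c_5p$ of the $|h_\mu|$ have w.h.p. a sum of at least $cp$, so $B\cdot H_T\ge cp$. By (5), $B\cdot Z_T=o(N)$. Dividing by $\sqrt N|J_T|$ gives $Q\ge c\sqrt{\gamma/(1+s^2)}$.

If $|U|<c_5p$, we use the compression argument of Littlestone and Warmuth [17]. A run on the examples in $U$ alone, with the same noise, produces the same vector $J_T$. For a fixed set $U$ the output of this run is independent of the other examples. If its generalisation error exceeds $10^{-4}$, it classifies all of them correctly with probability at most $(1-10^{-4})^{p-|U|}$. For small $c_5$ a union bound over $U$ excludes this w.h.p.

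It remains to see that so small an error forces a large overlap. For a fresh pattern let $\zeta=(\hat B\cdot\xi)(\hat J_T\cdot\xi)$. Then $E\zeta=Q$, $E\zeta^4\le105$, and
$$E\zeta^2=1+2Q^2-2\sum_i\hat B_i^2(\hat J_T)_i^2\in[1-o(1),3].$$
Hölder's inequality gives $E|\zeta|\ge1/11$. Since $\Pr(\zeta<0)\le10^{-4}$,
$$Q=E|\zeta|-2E\zeta_-\ge\tfrac1{11}-2\sqrt{3\cdot10^{-4}}>\tfrac1{20}.$$
The claimed bound holds in this case as well. ∎

For unbiased patterns the ratio of the two overlaps is thus at least $c/\sqrt{\gamma(1+s^2)}$. For every fixed $s$, including the amplitudes tested in [6], the algorithm learns faster than a Gibbs student at sufficiently small load.

## VII. Summary

We have investigated how closely the randomized perceptron algorithm can reproduce Gibbs learning. At fixed noise it converges after $O(N)$ updates, which confirms the convergence argument of [6]. Its output, however, stays at a macroscopic distance from the Gibbs distribution for every load and every bias. For $s>0$ it has too few examples of small stability, and no other rule for selecting the misclassified examples repairs this.

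For $\gamma<1$ the distance stays bounded away from zero until $\ln s$ reaches the inverse volume of the version space, up to a factor $e^{o(N)}$. Beyond that point the algorithm does implement Gibbs learning, but only as a blind search of doubly exponential length. For $\gamma\ge1$ our lower bound concerns fixed $s$ and decays as $s$ grows. We have not shown that the same threshold is necessary there, since Step 3 needs directions orthogonal to all patterns.

The analytical learning curves of [6] are unaffected by these results. Our constants have not been optimised, and we make no claim about the size of the deviations at $N=200$. It would be interesting to know whether the algorithm recovers the Gibbs asymptotics of the generalisation error when both $\gamma$ and $s$ are large.
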